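# On Closed Walks and the Viterbi Score of Cyclic Strings

Claude

*Autonomous unpublished manuscript*

## Abstract

The Viterbi score of a cyclic string under a cyclic linear Hidden Markov Model is a maximum over all the shifts of both the string and the model. Palazón-González, Marzal and Vilar showed that the string can be kept fixed if each shifted model is also tried with one extra state. We give a simpler proof of this theorem: both sides are maxima over the walks that go once around a circle. The proof needs no segmentation of the string and no count of self transitions, and it holds for every linear model with non-negative weights. It also gives the corresponding identity for total probabilities.

*Keywords:* Hidden Markov models, cyclic strings, Viterbi score, closed walks.

## 1. Introduction

The contour of a shape is a closed curve, so a string that describes it has no natural first symbol. A Hidden Markov Model (HMM) [1], however, reads its input from a first symbol to a last one. A classifier built on HMMs has to reconcile these two facts.

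In [2], Palazón-González, Marzal and Vilar do so by maximizing over all starting points. Their main result for linear models [2, Theorem 2] says that the shifts of the string can be replaced by shifts of the model, each taken with and without a copy of its first state at the end. For a string of length $m$ and a model with $n$ states, this theorem and the technique of Maes [3] give the score in $O(mn\log n)$ time. A preliminary version of their work is [4].

Their proof cuts the string into segments, singles out a segment that wraps around the end of the string, and checks that the extra state restores a missing self transition. So we may ask: can the alignments be written in such a way that nothing goes missing? They can. If each symbol is paired with the transition that follows it, an alignment becomes a closed walk with one factor per symbol, and a change of starting point only reorders the factors.

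The paper is divided as follows. Section 2 fixes the notation. Section 3 discusses earlier work and introduces cyclic strings. Section 4 proves the theorem directly from the definitions. The next two sections are complements on which that proof does not depend: Section 5 derives the algorithms, and Section 6 treats the other theorem of [2], on the training of discrete models. Section 7 closes with a discussion.

## 2. Hidden Markov Models

As in [2], linear models have two non-emitting states.

**Definition 1.** *A* linear HMM *(LHMM) $\lambda$ has emitting states $1,\dots,n$, with $n\ge1$, an initial state $0$ and a final state $n+1$. The initial state leads to state $1$ with weight $1$. Each emitting state $i$ emits the symbol $v$ with weight $b_i(v)$ and has two transitions:*

- *a* loop *$\ell_i$, to state $i$, with weight $a_{ii}$;*
- *a* forward transition *$f_i$, to state $i+1$, with weight $a_{i,i+1}$.*

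The weights are arbitrary non-negative real numbers. Thus discrete emissions, densities and null probabilities are all covered.

An *alignment* of a string $x=x_1\dots x_m$, with $m\ge1$, is a path from the initial to the final state with $m$ emissions. Its weight is the product of its transition and emission weights. Exactly one transition follows each emission, so we can write the alignment as a word $e=e_1\dots e_m$, where $e_t$ is the transition taken after emitting $x_t$. Its weight is then

$$
W(x,e)=\prod_{t=1}^{m}w(x_t,e_t),\qquad
w(v,\ell_i)=b_i(v)\,a_{ii},\quad w(v,f_i)=b_i(v)\,a_{i,i+1}. \tag{1}
$$

We write $\ell^*$ for any number of repetitions of $\ell$, and $\ell^+$ for at least one. The alignments with $\lambda$ are the words of length $m$ in $\ell_1^*f_1\cdots\ell_n^*f_n$.

The *Viterbi score* $\hat P(x|\lambda)$ is the maximum of the weights of the alignments, and $P(x|\lambda)$ is their sum. A maximum over the empty set is $0$.

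## 3. The Problem of Cyclic Strings with Linear HMMs

### 3.1. Circular Topologies

Arica and Yarman-Vural [5] join the last emitting state of a left-to-right model to the first one. As observed in [2], a path in such a model may leave states unvisited or go around more than once. We will use their circle, but only its walks that make exactly one turn.

Closed paths are a familiar way of matching contours. Schmidt, Farin and Cremers [6] look for a shortest cycle on a torus, and Vodolazskiy [7] uses a similar picture for the discrete Fréchet distance. That the weight of a closed walk does not depend on its starting point is the elementary fact behind the use of traces in the transfer-matrix method [8, Section 4.7]. Attaching emissions to transitions, as in (1), is also standard. Our contribution is to apply these ideas to the theorem of [2].

### 3.2. Segmentations

In [2], an alignment is viewed as a division of the string into segments, one for each state. If the first and last symbols lie in different segments, a shift of the model represents the alignment. Otherwise one segment is split into two pieces, which together use one self transition fewer than the whole segment did, and the exit of the extra state supplies it. The converse, that the extra state creates no alignments other than these, is left implicit.

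### 3.3. Cyclic Strings

**Definition 2** ([3]). *For any word, let $\rho(x_1x_2\dots x_m)=x_2\dots x_mx_1$. The* cyclic string *$[x]$ consists of the shifts $\rho^s(x)$, for $0\le s<m$.*

The shift $\rho$ also acts on words of transitions. Shifting a string and a word of the same length together permutes the factors of (1), so

$$
W(\rho^s(x),\rho^s(e))=W(x,e). \tag{2}
$$

## 4. Cyclic Linear HMMs

From now on, the indices of emitting states and of $\ell_i$ and $f_i$ are read modulo $n$.

**Definition 3** ([2]). *For $0\le r<n$, the LHMM $\rho^r(\lambda)$ has the emitting states of $\lambda$ in the order $r+1,\dots,r+n$. Each state keeps its emission, loop and forward weights. These $n$ models form the* cyclic LHMM *$[\lambda]$, and*

$$
\hat P([x]\,|\,[\lambda])=\max_{0\le r<n}\ \max_{0\le s<m}\hat P(\rho^s(x)\,|\,\rho^r(\lambda)).
$$

**Definition 4** ([2]). *For $0\le r<n$, the model $\iota^r(\lambda)$ is $\rho^r(\lambda)$ with one copy of its first emitting state inserted just before the final state. Both transitions of the copy have the weight of the loop of the original.*

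As in the proof and in Figure 13 of [2], there is exactly one copy for every $r$, including $r=0$.

**Theorem 1** ([2, Theorem 2]). *For every LHMM $\lambda$ and every non-empty string $x$,*

$$
\hat P([x]\,|\,[\lambda])=\max_{0\le r<n}\ \max\Big(\hat P(x|\rho^r(\lambda)),\ \hat P(x|\iota^r(\lambda))\Big).
$$

**Proof:** Close the emitting states into a circle by letting $f_n$ lead to state $1$. A *tour* is a walk of $m$ transitions on this circle, exactly $n$ of which are forward. Tours are closed walks, so $\rho$ permutes the set $T$ of all tours. We show that both sides equal $\max_{e\in T}W(x,e)$.

Put $E_r=\ell_{r+1}^*f_{r+1}\cdots\ell_{r+n}^*f_{r+n}$. The tours that start at state $r+1$ are the words of length $m$ in

$$
E_r\,\ell_{r+1}^*=E_r\ \cup\ E_r\,\ell_{r+1}^+. \tag{3}
$$

Those in $E_r$ are the alignments with $\rho^r(\lambda)$. Those in $E_r\ell_{r+1}^+$ are the alignments with $\iota^r(\lambda)$, once both transitions of the copy are written as $\ell_{r+1}$, whose factor in (1) they share. This settles the right-hand side.

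By (3), the alignments with the models $\rho^r(\lambda)$, taken together, form the set $F$ of tours that end with a forward transition. Hence

$$
\hat P([x]\,|\,[\lambda])
=\max_{0\le s<m}\ \max_{e\in T:\ \rho^s(e)\in F}W(\rho^s(x),\rho^s(e))
=\max_{e\in T}W(x,e),
$$

by (2) and because every tour contains a forward transition, which some shift puts last. □

The proof includes the degenerate cases. If $m<n$, there are no tours and both sides are $0$. If $n=1$, then $\ell_1$ and $f_1$ are two distinct transitions from the only state to itself.

As an example, take the one used in [2] to show that the extra state is needed. There are two states, state $i$ emits $v_i$ with probability $1$, all loops and forward transitions have weight $1/2$, and $x=v_1v_2v_1$. The only tour of positive weight is $f_1f_2\ell_1$, with weight $1/8$. As it stands, it aligns $x$ with $\iota^0(\lambda)$. Shifted twice, it becomes $\ell_1f_1f_2$ and aligns $v_1v_1v_2$ with $\lambda$.

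In the last step of the proof we were free to choose the forward transition. Always choosing $f_n$ gives two further identities. The first is Lemma 1 of [2]. The second concerns the probability of a cyclic string, defined in [2] as $P([x]|\lambda)=\frac1m\sum_{s=0}^{m-1}P(\rho^s(x)|\lambda)$.

**Corollary 1.** *For every LHMM $\lambda$ and every non-empty string $x$,*

$$
\hat P([x]\,|\,[\lambda])=\max_{0\le s<m}\hat P(\rho^s(x)|\lambda),
$$

$$
P([x]|\lambda)=\frac1m\sum_{r=0}^{n-1}\Big(P(x|\rho^r(\lambda))+P(x|\iota^r(\lambda))\Big).
$$

**Proof:** The alignments with $\lambda$ are the tours that end with $f_n$. A tour $e$ contains $f_n$ exactly once, so $\rho^s(e)$ is such an alignment for exactly one $s$ with $0\le s<m$. Thus $e\mapsto(s,\rho^s(e))$ is a bijection from $T$ to the pairs formed by a shift $s$ and an alignment of $\rho^s(x)$ with $\lambda$. By (2), it preserves weights.

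Taking maxima gives the first identity. Taking sums gives the second, because the sets on the right of (3), for $0\le r<n$, partition the tours, and each word describes a single alignment of the corresponding model. □

## 5. Considerations on Computational Complexity

We assume here that $m\ge n\ge2$, and that arithmetic operations, comparisons and evaluations of $b_i$ take constant time.

**Corollary 2.** *For each $r$, a single computation in $O(mn)$ time gives both $\hat P(x|\iota^r(\lambda))$ and $\hat P(x|\rho^r(\lambda))$. The probability $P([x]|\lambda)$ can be computed in $O(mn^2)$ time.*

**Proof:** For $0\le j\le n$, let $D_t(j)$ be the best weight, on $x_1\dots x_t$, of a walk from state $r+1$ with $j$ forward transitions. We have $D_0(0)=1$ and $D_0(j)=0$ for $j>0$. With $D_t(-1)=0$,

$$
D_t(j)=\max\big(D_{t-1}(j)\,w(x_t,\ell_{r+j+1}),\ D_{t-1}(j-1)\,w(x_t,f_{r+j})\big). \tag{4}
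$$

By (3), the two terms at $(t,j)=(m,n)$ are the two scores. Replacing the maximum by a sum gives the two probabilities, and Corollary 1 needs $n$ such computations. □

The first statement is Corollary 1 of [2]. The second can be compared with the $O(m^2n)$ cost of evaluating $P([x]|\lambda)$ from its definition.

Tours also suit the non-crossing argument of [3], because each starting node now has a single final node.

**Corollary 3** ([2]). *The score $\hat P([x]\,|\,[\lambda])$ can be computed in $O(mn\log n)$ time.*

**Proof:** Unroll a tour into an integer path $q_0,\dots,q_m$ with steps $0$ or $1$ and $q_m=q_0+n$. Write $W(q)$ for its weight, and call $q$ *optimal* if it is best among the paths with the same start. Suppose first that all factors $w$ are positive.

Two paths $p$ and $q$ cannot cross without meeting. Hence their pointwise minimum $p\wedge q$ and maximum $p\vee q$ are paths which, at each step, use the same two transitions as $p$ and $q$. Therefore

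$$
W(p\wedge q)\,W(p\vee q)=W(p)\,W(q).
$$

They also have the same two starts, so both are optimal if $p$ and $q$ are. Now let $p\le p'$ and $q$ be optimal, with $p_0<q_0<p'_0$. Then $(q\vee p)\wedge p'$ is an optimal path from $q_0$ that lies between $p$ and $p'$.

Compute an optimal path from $1$, and add $n$ to it to obtain one from $n+1$. Solve the middle start by (4), using only the nodes between these two paths, and recurse on both halves. At each depth there are at most $n$ regions, and at each $t$ their widths $p'_t-p_t$ add up to at most $n$. Each of the $O(\log n)$ depths thus involves at most $2n(m+1)$ nodes. The best of the paths found is a tour of maximum weight.

If some factors are zero, replace them by a formal infinitesimal $\varepsilon$. Products $c\,\varepsilon^k$, with $c>0$, are compared by preferring smaller $k$ and then larger $c$. They form an ordered group, so the argument is unchanged, and we set $\varepsilon=0$ at the end. □

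## 6. Cyclic Training

Theorem 1 of [2], which follows Juang and Rabiner [9], states that cyclic Viterbi training converges in the sense of Zangwill. For completeness we give a direct proof. It is the usual finiteness argument for $K$-means, and finite convergence is well known for ordinary Viterbi training [10].

Here $\lambda$ is a discrete HMM of any topology, given by stochastic transition and emission matrices, and the training set is finite. An iteration chooses, for each training string, a shift and a state sequence of maximum probability. It then replaces each row of the two matrices by the resulting relative frequencies. We adopt the convention that a row with no counts is left unchanged.

**Theorem 2.** *In this setting, however ties are broken, only finitely many iterations change the model. In particular, the models converge to a fixed point of the training.*

**Proof:** Let $G(\lambda)$ be the product of $\max_s\hat P(\rho^s(x)|\lambda)$ over the training strings $x$. Fix the choices made in an iteration from $\lambda$ to $\hat\lambda$, and let $g$ be their joint probability as a function of the model.

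The function $g$ is a product of monomials $\prod_jp_j^{c_j}$, one for each row $p$, whose exponents are the counts. By Gibbs' inequality, a non-constant monomial of this kind attains its maximum over probability vectors only at $p_j=c_j/\sum_kc_k$, and that maximum is positive. Hence $\hat\lambda\ne\lambda$ implies

$$
G(\hat\lambda)\ge g(\hat\lambda)>g(\lambda)=G(\lambda).
$$

Each row is always either its initial value or one of finitely many frequency vectors, so $G$ can increase only finitely often. □

## 7. Discussion

We have proved Theorem 2 of [2] for all linear models by identifying both of its sides with the weight of the best tour. The only earlier proof we have seen is that of [2]; we have not consulted the preliminary version [4]. That proof is also short, and both ultimately rest on rotating an alignment. What disappears here is the segmentation, the separate treatment of a split segment and the count of its self transitions. No converse remains to be checked, since every step is an equality.

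Tours also explain the unusual exit weight of the extra state: that exit is an ordinary loop of the circle which happens to come last. Since the correspondence covers every alignment, it applies to total probabilities as well as to Viterbi scores.
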